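# An inertia law for nearly critical eigenvalues of damped mass-spring systems and their structure-preserving deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\lambda)=\lambda^2M+\lambda D+K$ be regular with positive semidefinite coefficients. We show that the inertias of $x^2M\pm xD-K$ at $x=\rho/g$ and $x=g\rho$ bracket the number of eigenvalues, real or complex, in the disc $|\lambda|\le\rho$, up to an error $28m/(g-23)$. Here $g>23$, and $m$ is the change of inertia between the two radii. The order $m/g$ is optimal. If the inertias do not change between two radii with ratio above $3+2\sqrt2$, then the count is exact, and this threshold is sharp. If $M>0$ and the ratio is at least $6$, the small eigenvalues can be deflated exactly by a congruence of the trimmed linearization. Its condition number in the energy norm is below $20$, and the remaining block again belongs to a damped mass-spring system. No constant depends on the size, the damping strength or the conditioning of the coefficients. For $M>0$ we also give counts near the imaginary axis.

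## 1 Introduction

The free vibrations of a damped mass-spring system $M\ddot q+D\dot q+Kq=0$ are governed by the eigenvalues of

$$P(\lambda)=\lambda^2M+\lambda D+K,\qquad M,D,K\in\mathbb C^{n\times n},\quad M,D,K\ge0. \tag{1}$$

Throughout, $P$ is regular. It then has $2n$ eigenvalues, counted with algebraic multiplicity and including those at $\infty$.

The eigenvalues $0$, $\infty$ and those on the imaginary axis are called *critical*. Alam, Mehrmann and Truhar [1] remove them by congruence transformations before the other eigenvalues are computed. For $M>0$ and $K=GG^*$, with $G\in\mathbb C^{n\times r}$ of rank $r$, they use the trimmed linearization

$$S(\lambda)=\begin{bmatrix}\lambda M+D&G\\ G^*&-\lambda I_r\end{bmatrix} \tag{2}$$

and obtain the number of critical eigenvalues from exact ranks.

Small masses, soft springs and strong dampers produce eigenvalues that are only *nearly* critical. One then has to decide how many there are and whether they can be split off safely. The following example shows two difficulties.

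**Example 1.** Let

$$M=I_2,\qquad D=\begin{bmatrix}t&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$

For large $t$ there is an eigenvalue close to $-3/(2t)$, although $K$ is far from singular. So a rank decision on $K$ can miss a small eigenvalue.

For a general matrix, a clear rank decision can also give the wrong count. Take the cyclic shift of order $\ell$ and replace one entry $1$ by $\varepsilon^\ell$. Exactly one singular value is small, but all $\ell$ eigenvalues have modulus $\varepsilon$.

We show that for the class (1) both questions are answered by Hermitian inertia. Let $\imath_-(H)$ be the number of negative eigenvalues of a Hermitian matrix $H$. For $x>0$ put

$$Q_\pm(x)=x^2M\pm xD-K,\qquad \nu_P(x)=2n-\imath_-(Q_+(x))-\imath_-(Q_-(x)). \tag{3}$$

Let $N_P(\rho)$ be the number of eigenvalues with $|\lambda|\le\rho$. For $D=0$ we have $N_P=\nu_P$, which is the classical Sturm count. For arbitrary $D\ge0$ we prove the following.

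1. **Inertia law** (Theorem 6). For $\rho>0$, $g>23$ and $m=\nu_P(g\rho)-\nu_P(\rho/g)$,
$$\nu_P(\rho/g)-\frac{28m}{g-23}\le N_P(\rho)\le\nu_P(g\rho)+\frac{28m}{g-23}. \tag{4}$$
The factor $28/(g-23)$ cannot be replaced by $1/g$.
2. **Exact counts** (Corollary 12). If $\nu_P$ is constant on $[a,b)$ and $b/a>3+2\sqrt2$, then $N_P=\nu_P$ on an explicit subinterval. The threshold and the subinterval are sharp.
3. **Deflation** (Theorem 15). If, in addition, $M>0$ and $b\ge6a$, then a well-conditioned congruence splits off the small eigenvalues of (2). What remains is a pencil of the same form, with semidefinite damping.

Section 2 contains the inertia law and Section 3 the exact counts and the deflation. Section 4 treats eigenvalues near the imaginary axis for $M>0$.

Inertia counts are known for hyperbolic problems [1, 17], and inertia gives bounds on the number of real eigenvalues of Hermitian matrix polynomials [15]. Complex eigenvalues can be counted by matrix versions of Pellet's theorem and by tropical roots [3, 10]. These need a nonsingular coefficient, deteriorate with its condition number, and give only multiples of $n$. Figotin and Welters [9] split the spectrum for large damping, with thresholds that depend on the extreme frequencies and viscosities. For deflation based on rank decisions see [8].

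Our proofs compare eigenvalues and singular values of matrices with semidefinite Hermitian part. The closest result is due to Davies and Simon [6, Theorem 6.3]. For such a matrix of order $\ell$, the smallest eigenvalue modulus is at most $\cot(\pi/4\ell)$ times the smallest singular value, and this factor is sharp. In (4) the dimension is replaced by the local number $m$. Error terms given by a local count go back to Markus and Matsaev [14], who treat weak perturbations of selfadjoint operators. Asymptotic comparisons of eigenvalues and singular values for sectorial operators are found in [2, 4]. To our knowledge, none of these works gives a local bound with absolute constants.

We use the spectral norm and write $\operatorname{cond}X=\|X\|\,\|X^{-1}\|$. A matrix $A$ is *accretive* if $\operatorname{Re}A=(A+A^*)/2\ge0$. Compressions and inverses of accretive matrices are accretive. By $N_A(x)$ and $s_A(x)$ we denote the numbers of eigenvalue moduli and of singular values of $A$ that are at most $x$. We put

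$$\kappa=1+\sqrt2,\qquad\text{so that}\quad \kappa^2=3+2\sqrt2 .$$

Whenever $M>0$, we apply a congruence to arrange $M=I$. This changes neither the eigenvalues nor $\nu_P$, and it turns the energy norm into the Euclidean norm. We then set

$$J=\begin{bmatrix}I_n&0\\0&-I_r\end{bmatrix},\qquad H=\begin{bmatrix}D&G\\G^*&0\end{bmatrix},\qquad \mathcal A=JH. \tag{5}$$

Thus $S(\lambda)=\lambda J+H=J(\lambda I+\mathcal A)$, and $\mathcal A$ is accretive with $\operatorname{Re}\mathcal A=\operatorname{diag}(D,0)$.

## 2 Counting eigenvalues near zero and infinity

The matrices $Q_\pm(x)/x$ are nondecreasing in $x$. Hence $\nu_P$ is nondecreasing and right continuous. We first identify it with a count of singular values.

**Lemma 2.** *Let $M=I$ and $x>0$. Then $H$ has $\imath_-(Q_-(x))$ eigenvalues greater than $x$ and $\imath_-(Q_+(x))$ eigenvalues less than $-x$. Moreover,*

$$N_P(x)=n-r+N_{\mathcal A}(x),\qquad \nu_P(x)=n-r+s_{\mathcal A}(x).$$

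*Proof.* The Schur complement of $-xI_r$ in $H-xI$ is $-Q_-(x)/x$. That of $xI_r$ in $H+xI$ is $Q_+(x)/x$. This proves the first assertion. The formula for $\nu_P$ follows because $\mathcal A^*\mathcal A=H^2$.

For $\lambda\ne0$, the Schur complement of $-\lambda I_r$ in $S(\lambda)$ is $P(\lambda)/\lambda$. Hence $\det P(\lambda)=\lambda^{n-r}\det(\lambda I+\mathcal A)$. ∎

The last step also shows that $P$ and $S$ have the same partial multiplicities at nonzero eigenvalues, as proved in [1].

The next lemma says that dropping the coupling block in a Schur form of an accretive matrix changes each singular value by a bounded factor.

**Lemma 3.** *Let $A=\begin{bmatrix}A_1&B\\0&A_2\end{bmatrix}$ be accretive, with square diagonal blocks, and let $A_0=\operatorname{diag}(A_1,A_2)$. Then the ordered singular values satisfy*

$$\kappa^{-1}\sigma_j(A_0)\le\sigma_j(A)\le\kappa\,\sigma_j(A_0)\quad\text{for all }j.$$

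*Proof.* For the upper bound it suffices, by scaling, to show that $s_A(\kappa)\ge s_{A_0}(1)$. Let $\mathcal X_i$ be spanned by the right singular vectors of $A_i$ for singular values at most $1$. For $x_i\in\mathcal X_i$ put

$$\xi=-(I+A_1)^{-1}Bx_2,\qquad y=(x_1+\xi,\,x_2).$$

We have $A(\xi,x_2)=(-\xi,A_2x_2)$. Accretivity therefore gives $\|\xi\|^2\le\operatorname{Re}x_2^*A_2x_2\le\|x_2\|^2$. Also $Ay=(A_1x_1-\xi,A_2x_2)$.

Write $p=\|x_1\|$, $q=\|\xi\|$ and $t=\|x_2\|\ge q$. For $y\ne0$,

$$\frac{\|Ay\|^2}{\|y\|^2}\le\frac{(p+q)^2+t^2}{(p-q)^2+t^2}\le\frac{1+1/\sqrt2}{1-1/\sqrt2}=\kappa^2,$$

since $2pq\le(p^2+q^2+t^2)/\sqrt2$. The vectors $y$ form a subspace of dimension $s_{A_0}(1)$, so the minimax principle gives the claim.

For the lower bound, apply the upper bound to $(A+\varepsilon I)^{-1}$ and let $\varepsilon\downarrow0$. ∎

Our second tool is related to the weak type estimates for dissipative Volterra operators in [11]. It differs from them in that singular values below the spectral radius do not enter.

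**Lemma 4.** *Let $A$ be accretive with all eigenvalues in the closed unit disc. Let $e(x)$ be the number of its singular values greater than $x$. Then*

$$e(h)\le\frac{11.5}{h+2}\,e(1)\qquad\text{for all }h>2.$$

*Proof.* We may assume $e:=e(1)>0$. After a unitary similarity, $A=W\operatorname{diag}(\Sigma_1,\Sigma_2)$. Here $W=[W_{ij}]$ is unitary, $0\le\Sigma_1\le I$, and $\Sigma_2=\operatorname{diag}(\sigma_1,\dots,\sigma_e)>I$.

For $|w|<1$, both $I+wA$ and its leading block $I+wW_{11}\Sigma_1$ are nonsingular. So is the Schur complement

$$F(w)=I+w\,\Theta(w)\Sigma_2,\qquad \Theta(w)=W_{22}-wW_{21}\Sigma_1(I+wW_{11}\Sigma_1)^{-1}W_{12}.$$

Given $v$, put $\xi=(I+wW_{11}\Sigma_1)^{-1}W_{12}v$. Then $W(-w\Sigma_1\xi,v)=(\xi,\Theta(w)v)$, and comparing norms gives $\|\Theta(w)\|\le1$.

Consequently $u(w)=\log|\det F(w)|$ is harmonic in the unit disc, with

$$u(0)=0,\qquad u\le L:=\sum_{j=1}^e\log(1+\sigma_j).$$

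Harnack's inequality for $L-u$ yields $u(w)\le2wL/(1+w)$ for $0<w<1$.

For such $w$ and any $x_2$, choose $x=(x_1,x_2)$ with $(I+wA)x=(0,F(w)x_2)$. By accretivity,

$$\|F(w)x_2\|^2\ge\|x\|^2+w^2\|Ax\|^2\ge\|x_2\|^2+w^2\|\Sigma_2x_2\|^2.$$

Thus $F(w)^*F(w)\ge I+w^2\Sigma_2^2$. Taking determinants, we obtain

$$\sum_{j=1}^e\log(1+w^2\sigma_j^2)\le\frac{4w}{1+w}\,L,\qquad0<w<1. \tag{6}$$

We use (6) twice. Since $(1+\sigma)^2\le10(1+\sigma^2/9)$, the choice $w=1/3$ gives $2L\le e\log10+L$. Hence $L\le e\log10$. The choice $w=2/h$ then gives

$$e(h)\log5\le\frac{8L}{h+2}\le\frac{8\log10}{h+2}\,e.$$

Finally, $8\log10/\log5<11.5$. ∎

**Theorem 5.** *Let $A$ be accretive, $\rho>0$ and $g>23$. Then*

$$N_A(\rho)\le s_A(g\rho)+\frac{28}{g-23}\big(s_A(g\rho)-s_A(\rho/\kappa)\big),$$

$$N_A(\rho)\ge s_A(\rho/g)-\frac{28}{g-23}\big(s_A(\kappa\rho)-s_A(\rho/g)\big).$$

*Proof.* Scale so that $\rho=1$. Bring $A$ to block Schur form as in Lemma 3, with $A_1$ carrying exactly the eigenvalues of modulus at most $1$. Apply Lemma 4 to $A_1$ with $h=g/\kappa$. Rearranging gives

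$$e(h)\le\frac{11.5}{h-9.5}\big(e(1)-e(h)\big)\le\frac{28}{g-23}\big(e(1)-e(h)\big).$$

The difference $e(1)-e(h)$ counts the singular values of $A_1$ in $(1,h]$. By Lemma 3 it is at most $s_A(g)-s_A(1/\kappa)$. Likewise

$$N_A(1)-e(h)=s_{A_1}(h)\le s_A(g).$$

This proves the first inequality.

The same argument for $A_2^{-1}$ bounds the order of $A_2$ by

$$\#\{j:\sigma_j(A)\ge1/g\}+\frac{28}{g-23}\,\#\{j:1/g\le\sigma_j(A)<\kappa\}.$$

Use this with $g'<g$ in place of $g$ and let $g'\uparrow g$. This gives the second inequality. ∎

**Theorem 6.** *Let $P$ in (1) be regular. Then (4) holds for all $\rho>0$ and $g>23$, with $m=\nu_P(g\rho)-\nu_P(\rho/g)$.*

*Proof.* For $M>0$ this follows from Lemma 2 and Theorem 5.

In general, put $P_\varepsilon(\lambda)=P(\lambda)+\varepsilon\lambda^2I$. For fixed $x$ and small $\varepsilon>0$ we have $\nu_{P_\varepsilon}(x)=\nu_P(x)$. If no eigenvalue of $P$ has modulus $\rho$, then Hurwitz's theorem gives $N_{P_\varepsilon}(\rho)=N_P(\rho)$ for small $\varepsilon$. So (4) holds for all but finitely many $\rho$. By right continuity it holds for all $\rho$. ∎

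**Remark 7.** The number $2n-N_P(\rho)$ counts the eigenvalues outside the disc, including $\infty$. Thus (4) covers both ends of the spectrum, even when $M$ and $K$ are both singular. If $g>23+28m$, the error term is less than one, and

$$\nu_P(\rho/g)\le N_P(\rho)\le\nu_P(g\rho).$$

The function $\nu_P$ is also insensitive to changes in the model. By (3), adding a semidefinite damping matrix of rank $k$ changes it by at most $k$, whatever the viscosities. If $M\le\widetilde M\le\theta M$, and likewise for $D$ and $K$, then comparing the matrices $Q_\pm$ gives $\nu_P(x/\theta)\le\nu_{\widetilde P}(x)\le\nu_P(\theta x)$.

The order of the error term is optimal, already for a single damper.

**Example 8.** This is a case of Veselić's inverse construction [18]. For $j=1,\dots,n$ put

$$\omega_j=\tan\frac{(2j-1)\pi}{4n},\qquad v_j=\sqrt{(1+\omega_j^2)/n}.$$

Take $M=I$, $K=\operatorname{diag}(\omega_j^2)$ and $D=vv^*$. The polynomial $q(\lambda)=\prod_j(\lambda^2+\omega_j^2)$ is the even part of $(1+\lambda)^{2n}$. Comparing residues gives

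$$\frac{(1+\lambda)^{2n}}{q(\lambda)}=1+\sum_j\frac{v_j^2\lambda}{\lambda^2+\omega_j^2}=\frac{\det P(\lambda)}{q(\lambda)}.$$

Hence $N_P(1)=2n$ and $\|v\|^2=\operatorname{tr}D=2n$. It follows that $v^*Q_-(2n)v=-v^*Kv<0$, so $\nu_P(2n)\le2n-1$. With $\rho=1$ and $g=2n$ we obtain

$$N_P(\rho)-\nu_P(g\rho)\ge1>m/g.$$

The semidefiniteness of $D$ is essential.

**Example 9.** Let $Z=\begin{bmatrix}1&t\\0&1\end{bmatrix}$ with $t\ge5$, and let $P(\lambda)=(\lambda I+Z^*)(\lambda I+Z)$. Here $M,K>0$, but $D=Z+Z^*$ is indefinite. We have

$$\det Q_\pm(x)=(x^2\pm2x-1)^2-2t^2x^2<0\qquad\text{for }1/t\le x\le t.$$

So $\nu_P=2$ on an interval with arbitrarily large ratio $t^2$, while all four eigenvalues equal $-1$.

## 3 Deflation of nearly zero and nearly infinite eigenvalues

We now consider the case $m=0$, where sharp constants can be found. For $a>0$ and $b>\kappa^2a$, let $\alpha<\beta$ be the roots of

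$$x^2-(b-a)x+ab=0. \tag{7}$$

They are real and satisfy $a<\alpha<\beta<b$. As $b/a\to\infty$, the ratios $\alpha/a$ and $\beta/b$ tend to $1$. We put

$$\delta=\alpha/\beta,\qquad \eta=(1+a/b)^{1/2}.$$

The ratio $\delta$ decreases as $b/a$ increases.

The first step shows that left and right singular subspaces of an accretive matrix are close at a gap. This is in the spirit of Kato's comparison of the fractional powers of $A$ and $A^*$ [12].

**Lemma 10.** *Let $A$ be accretive with no singular value in $(a,b)$, where $0<a<b$. Let $\mathcal R$ and $\mathcal L$ be the right and left singular subspaces for the singular values at most $a$. Then the largest principal angle between them is at most*

$$\vartheta:=\arccos\frac{b-a}{b+a}.$$

*Proof.* After a unitary similarity, $A=W\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $W$ unitary, $0\le\Sigma_1\le aI$ and $\Sigma_2\ge bI$. We may assume that both blocks are present. The sine of the angle is $s=\|W_{12}\|=\|W_{21}\|$. Put $c=\sqrt{1-s^2}$.

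Choose unit vectors $x,y$ with $W_{12}y=-sx$ and $W_{12}^*x=-sy$. Then $\|W_{11}^*x\|=\|W_{22}y\|=c$. For $z=(\xi x,\Sigma_2^{-1}y)$ with $\xi>0$,

$$0\le\operatorname{Re}z^*Az\le\xi^2ac-\xi s+\xi s\frac ab+\frac cb.$$

The choice $\xi=(ab)^{-1/2}$ gives $s(b-a)\le2c\sqrt{ab}$. Since $\tan\vartheta=2\sqrt{ab}/(b-a)$, this is the assertion. ∎

We combine the lemma with the standard method of invariant cones.

**Theorem 11.** *Let $A$ be accretive with no singular value in $(a,b)$, where $b>\kappa^2a>0$, and let $k=s_A(a)$. Then exactly $k$ eigenvalues have modulus at most $\alpha$, and all others have modulus at least $\beta$.*

*Let $\mathcal V_1,\mathcal V_2$ be the corresponding spectral subspaces, and let $\Pi$ be the projector onto $\mathcal V_1$ along $\mathcal V_2$. Then:*

*(a) $\|\Pi\|\le(1+\delta)/(1-\delta)$.*

*(b) $\|Ax\|\le\eta\alpha\|x\|$ on $\mathcal V_1$, and $\|Ax\|\ge\eta^{-1}\beta\|x\|$ on $\mathcal V_2$.*

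*(c) $\mathcal V_2$ is the graph of a linear map $\mathcal R^\perp\to\mathcal R$ of norm less than $\sqrt{b/a}$.*

*Proof.* If all singular values lie on one side of the gap, there is nothing to prove. Otherwise we compare $A$ with

$$A_\star=\begin{bmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{bmatrix}\begin{bmatrix}a&0\\0&b\end{bmatrix}.$$

This matrix has trace $b-a$ and determinant $ab$, so its eigenvalues are $\mu_1=\alpha$ and $\mu_2=\beta$. Its eigenvectors are $(\cos\phi_j,\sin\phi_j)$, where

$$\tan\phi_j=\frac{\mu_j-a\cos\vartheta}{b\sin\vartheta},\qquad0<\phi_1<\phi_2<\frac\pi2.$$

The eigenvalue equations read

$$a\cos\phi_j=\mu_j\cos(\phi_j+\vartheta),\qquad b\sin\phi_j=\mu_j\sin(\phi_j+\vartheta). \tag{8}$$

Thus $\phi_j+\vartheta<\pi/2$ and $\tan(\phi_j+\vartheta)=(b/a)\tan\phi_j$. By (7) we also have $\tan\phi_1\tan\phi_2=a/b$. Hence

$$\tan\phi_1<\sqrt{a/b}<\tan\phi_2,\qquad \sin(\phi_2+\vartheta)=\cos\phi_1>1/\eta. \tag{9}$$

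Suppose first that $A$ is nonsingular. For $x\ne0$, let $\varphi(x)$ and $\psi(x)$ be the angles between $x$ and the subspaces $\mathcal R$ and $\mathcal L$. Lemma 10 gives $|\varphi(x)-\psi(x)|\le\vartheta$. The singular value decomposition gives

$$\|Ax\|\cos\psi(Ax)\le a\|x\|\cos\varphi(x),\qquad\|Ax\|\sin\psi(Ax)\ge b\|x\|\sin\varphi(x). \tag{10}$$

In particular, $\tan\psi(Ax)\ge(b/a)\tan\varphi(x)$. Together with (8) this yields

$$\varphi(Ax)\le\phi_1\ \Rightarrow\ \varphi(x)\le\phi_1,\qquad\varphi(x)\ge\phi_2\ \Rightarrow\ \varphi(Ax)\ge\phi_2.$$

The $k$-dimensional subspaces on which $\varphi\le\phi_1$ are the graphs of the maps $\mathcal R\to\mathcal R^\perp$ of norm at most $\tan\phi_1$. These maps form a compact convex set, on which $A^{-1}$ induces a continuous self-map. Brouwer's theorem gives an invariant subspace $\mathcal V_1$ of this kind. In the same way, $A$ has an invariant subspace $\mathcal V_2$ of codimension $k$ on which $\varphi\ge\phi_2$. By (9), it satisfies (c).

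Let $Ax=\mu x$ with $x\neq0$, and put $\varphi=\varphi(x)$. According to whether $x\in\mathcal V_1$ or $x\in\mathcal V_2$, (10) gives

$$|\mu|\le\frac{a\cos\varphi}{\cos(\varphi+\vartheta)}\le\alpha
\qquad\text{or}\qquad
|\mu|\ge\frac{b\sin\varphi}{\sin\min\{\varphi+\vartheta,\pi/2\}}\ge\beta.$$

Here we used (8) and the fact that both quotients increase with $\varphi$. This proves the eigenvalue count and shows that $\mathcal V_1,\mathcal V_2$ are the spectral subspaces.

The angle between $\mathcal V_1$ and $\mathcal V_2$ is at least $\phi_2-\phi_1$. So $\|\Pi\|\le1/\sin(\phi_2-\phi_1)$, which is the norm of a spectral projector of $A_\star$. The off-diagonal entry of a Schur form of $A_\star$ has squared modulus $a^2+b^2-\alpha^2-\beta^2=4\alpha\beta$. Therefore

$$\|\Pi\|^2\le1+\frac{4\alpha\beta}{(\beta-\alpha)^2}=\Big(\frac{1+\delta}{1-\delta}\Big)^2,$$

which is (a).

For a unit vector $x$, (8)–(10) give

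$$\|Ax\|\le\frac a{\cos(\phi_1+\vartheta)}=\frac\alpha{\cos\phi_1}\ \text{ on }\mathcal V_1,\qquad
\|Ax\|\ge b\sin\phi_2=\beta\cos\phi_1\ \text{ on }\mathcal V_2.$$

This proves (b).

If $A$ is singular, apply the above to $A+\varepsilon I$ with the gap $(a+\varepsilon,b-\varepsilon)$. As $\varepsilon\downarrow0$, the eigenvalues, the subspaces $\mathcal R,\mathcal V_1,\mathcal V_2$ and the angles $\phi_j$ converge. All bounds persist. ∎

**Corollary 12.** *Let $P$ in (1) be regular, and let $\nu_P$ be constant on $[a,b)$ with $b>\kappa^2a>0$. Then exactly $\nu_P(a)$ eigenvalues satisfy $|\lambda|\le\alpha$. All others, including those at $\infty$, satisfy $|\lambda|\ge\beta$.*

*Proof.* For $M>0$ use Lemma 2 and Theorem 11. For singular $M$, apply this case to $P_\varepsilon$ on $[a,b')$ with $\kappa^2a<b'<b$. Let $\varepsilon\downarrow0$ as in the proof of Theorem 6, and then let $b'\uparrow b$. ∎

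**Example 13.** For the scalar oscillator $P(\lambda)=\lambda^2+(b-a)\lambda+ab$ we have $\nu_P=1$ on $[a,b)$. If $b>\kappa^2a$, its eigenvalues are $-\alpha$ and $-\beta$, and equality holds in Theorem 11(a). If $a<b\le\kappa^2a$, both eigenvalues have modulus $\sqrt{ab}$, so no circle separates them. Hence the threshold, the annulus and the projector bound are all sharp.

We next turn the spectral splitting into a congruence. Consider pencils of the form

$$S_j(\lambda)=\lambda\begin{bmatrix}I&0\\0&-I\end{bmatrix}+H_j,\qquad H_j=\begin{bmatrix}D_j&G_j\\G_j^*&-E_j\end{bmatrix},\qquad D_j,E_j\ge0. \tag{11}$$

They are Hermitian, and become dissipative Hamiltonian when the second block row is multiplied by $-1$. That symmetry and passivity can be realized simultaneously goes back to Willems [19]. We need a version with a bound on the transformation.

**Lemma 14.** *Let $M=I$. Split the spectrum of $\mathcal A$ into two disjoint nonempty sets, each closed under conjugation. Let $\mathcal V_1,\mathcal V_2$ be the spectral subspaces, let $\Pi$ be the projector onto $\mathcal V_1$, and put $p=\|\Pi\|$. Then there is a matrix $X=[X_1,X_2]$ with $\operatorname{range}X_j=\mathcal V_j$ such that*

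$$X^*S(\lambda)X=\operatorname{diag}(S_1(\lambda),S_2(\lambda)),\qquad\operatorname{cond}X\le p+\sqrt{p^2-1},$$

*where $S_1$ and $S_2$ have the form (11).*

*Proof.* From $J\mathcal AJ=\mathcal A^*$ we get $J\Pi J=\Pi^*$. Hence $\mathcal V_2^\perp=J\mathcal V_1$. Choose orthonormal bases $V_j$ of $\mathcal V_j$ such that $J_j=V_j^*JV_j$ is diagonal, with its positive entries first. The matrices $J_j$ are nonsingular, and

$$\Pi=V_1J_1^{-1}V_1^*J,\qquad I-\Pi=V_2J_2^{-1}V_2^*J.$$

Since $\|I-\Pi\|=\|\Pi\|$, we have $\|J_1^{-1}\|=\|J_2^{-1}\|=p$.

Put $X_j=V_j|J_j|^{-1/2}$, $\widehat J_j=\operatorname{sign}J_j$ and $A_j=V_j^*\mathcal AV_j$. Then $X^*S(\lambda)X$ is block diagonal, with blocks $\lambda\widehat J_j+H_j$, where

$$H_j=X_j^*HX_j=\widehat J_j\,|J_j|^{1/2}A_j|J_j|^{-1/2}. \tag{12}$$

Partition $H_j$ as in (11). By (12), the Hermitian matrices $D_j$ and $E_j$ are similar to the diagonal blocks of $A_j$. These blocks are accretive, so $D_j,E_j\ge0$.

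Finally, $X^{-1}=\operatorname{diag}(\widehat J_1,\widehat J_2)X^*J$, so $\operatorname{cond}X=\|XX^*\|$. Let $\theta$ be the smallest angle between $\mathcal V_1$ and $\mathcal V_2$, so that $\sin\theta=1/p$. Then

$$\|XX^*\|\le p\,\|V_1V_1^*+V_2V_2^*\|=p(1+\cos\theta)=p+\sqrt{p^2-1}.\qquad∎$$

By Demmel [7], $p+\sqrt{p^2-1}$ is the least condition number of any similarity that separates the two subspaces. So preserving the structure (11) costs nothing in conditioning.

To return to the form (2), we must still remove $E_2$.

**Theorem 15.** *Let $M>0$, normalized to $M=I$, and let $\nu_P$ be constant on $[a,b)$ with $b\ge6a>0$. Put*

$$\widehat n=\imath_-(a^2M-aD-K),\qquad\widehat r=\imath_-(a^2M+aD-K).$$

*Then there is a nonsingular matrix $X$ with*

$$X^*S(\lambda)X=\operatorname{diag}\big(S_1(\lambda),\widehat S(\lambda)\big),\qquad
\widehat S(\lambda)=\begin{bmatrix}\lambda I_{\widehat n}+\widehat D&\widehat G\\\widehat G^*&-\lambda I_{\widehat r}\end{bmatrix},$$

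*such that the following hold.*

*(a) $\widehat D\ge0$, and $\widehat G$ has full column rank.*

*(b) $S_1$ has the form (11), and its eigenvalues have modulus at most $\alpha$.*

*(c) The eigenvalues of $\widehat S$ are exactly those of $P$ with $|\lambda|\ge\beta$, with the same partial multiplicities. They are also the nonzero eigenvalues of $\widehat P(\lambda)=\lambda^2I+\lambda\widehat D+\widehat G\widehat G^*$.*

*(d) The condition number satisfies*

$$\operatorname{cond}X\le\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big(1+\frac94\delta^2\Big)<20.$$

*Proof.* For $b=6a$ the roots of (7) are $2a$ and $3a$. Hence $\delta\le2/3$ and $\eta^2\le7/6$.

Apply Theorem 11 to $\mathcal A$. If one of the subspaces $\mathcal V_j$ is trivial, take $X=I$ and go to Step 3. Otherwise apply Lemma 14, whose notation we keep. By Theorem 11(a), its transformation has condition number at most $(1+\sqrt\delta)/(1-\sqrt\delta)$.

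*Step 1: $E_2$ is small compared with $G_2$.* By (12), the Hermitian matrix $H_2$ is similar to $\widehat J_2A_2$. Theorem 11(b) therefore gives

$$s:=\sigma_{\min}(H_2)\ge\beta/\eta.$$

Let $V_-$ consist of the columns of $V_2$ that belong to the negative entries of $J_2$. If there are none, then $S_2$ already has the required form and we go to Step 3. Otherwise write $V_-^*JV_-=-\Gamma$, so that $p^{-1}I\le\Gamma\le I$, and put

$$U=(V_-+JV_-\Gamma)(I+\Gamma)^{-1}.$$

This matrix has three properties.

- We have $V_2^*JU=0$, so its columns lie in $\mathcal V_1$.
- Its first $n$ rows are those of $V_-$.
- We have $U^*U=(I-\Gamma)(I+\Gamma)^{-1}\le\frac{p-1}{p+1}I\le\delta I$.

Since $\operatorname{Re}\mathcal A=\operatorname{diag}(D,0)$, these facts and Theorem 11(b) give

$$\operatorname{Re}(V_-^*\mathcal AV_-)=\operatorname{Re}(U^*\mathcal AU)\le\eta\alpha\delta I.$$

The matrix $E_2$ is similar to $V_-^*\mathcal AV_-$. Hence $e:=\|E_2\|\le\eta\alpha\delta$, and

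$$e/s\le\tfrac76\delta^2\le\tfrac{14}{27}.$$

From $G_2^*G_2+E_2^2\ge s^2I$ we obtain $K_2:=G_2^*G_2\ge\gamma^2I$, where $\gamma=\sqrt{s^2-e^2}$. Therefore

$$z:=\frac e{2\gamma}\le\frac{\frac76\delta^2}{2\sqrt{1-(14/27)^2}}\le\frac34\delta^2\le\frac13. \tag{13}$$

*Step 2: a hyperbolic rotation removes $E_2$.* We use the following standard fact [13, Chapter 9]. If $F$ has its spectrum in the open left half plane and $B,C\ge0$, then $YBY-F^*Y-YF=C$ has a solution $Y\ge0$. Thus there is $Y\ge0$ with

$$YG_2^*D_2G_2Y+K_2Y+YK_2=E_2. \tag{14}$$

In particular, $K_2Y+YK_2\le eI$. Testing this with an eigenvector for the largest eigenvalue of $Y$ gives $\|Y\|\le e/(2\gamma^2)$. The same inequality shows that the eigenvalues of $K_2Y$ are at most $e/2$. As $K_2Y$ is similar to $K_2^{1/2}YK_2^{1/2}$, the latter has norm at most $e/2$. So $Z=G_2Y$ satisfies

$$\|Z\|^2=\|K_2^{1/2}Y\|^2\le\|K_2^{1/2}YK_2^{1/2}\|\,\|Y\|\le z^2.$$

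Define

$$T=\begin{bmatrix}I&Z\\Z^*&I\end{bmatrix}\begin{bmatrix}(I-ZZ^*)^{-1/2}&0\\0&(I-Z^*Z)^{-1/2}\end{bmatrix}.$$

Then $T^*\widehat J_2T=\widehat J_2$. The $(2,2)$ block of $\widehat H=T^*H_2T$ vanishes by (14). Its $(1,1)$ block $\widehat D$ is congruent to

$$D_2+G_2(2Y-YE_2Y)G_2^*.$$

This matrix is semidefinite, because $\|Y\|\,\|E_2\|\le2z^2<2$. We replace $X_2$ by $X_2T$. By (13),

$$\operatorname{cond}T\le\frac{1+z}{1-z}\le1+3z\le1+\frac94\delta^2.$$

The singular values of $T$ other than $1$ occur in reciprocal pairs, so $\operatorname{diag}(I,T)$ has the same condition number. This proves (d), since at $\delta=2/3$ the bound equals $10+4\sqrt6<20$.

*Step 3: the block sizes.* The matrix $\widehat H=\widehat S(0)$ is nonsingular and has a zero $(2,2)$ block. So $\widehat G$ has full column rank. The form $\widehat H$ is nonnegative on the first block of coordinates and zero on the second. Hence the two block sizes are its numbers of positive and negative eigenvalues.

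Now $\widehat H$ represents the form $H$ on $\mathcal V_2$. Since $\mathcal A^*\mathcal A=H^2$, the space $\mathcal R$ is the spectral subspace of $H$ for $[-a,a]$. By Theorem 11(c), $\widehat H$ is congruent to

$$H|_{\mathcal R^\perp}+L^*H|_{\mathcal R}L,\qquad\|L\|^2<b/a.$$

The second term has norm less than $b$, so it does not change the inertia of the first. Lemma 2 now identifies the block sizes as $\widehat n$ and $\widehat r$.

Assertions (b) and (c) follow from Theorem 11 and from the relation between a quadratic polynomial and its trimmed linearization in Lemma 2. ∎

**Remark 16.** If $b$ lies below the smallest nonzero singular value of $\mathcal A$, only exact zero eigenvalues are removed. Then $\widehat n=\operatorname{rank}[D,\,G]$ and $\widehat r=r$, which are the sizes obtained in [1]. In general $\widehat n$ and $\widehat r$ are the numerical ranks that replace them.

If $K>0$, nearly infinite eigenvalues are deflated by applying Theorem 15 to the reverse polynomial $\lambda^2K+\lambda D+M$.

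### 3.1 Computational method and an example

The proofs give the following procedure. We state it in exact arithmetic and make no claim about rounding errors.

**Algorithm 17.** Deflation of nearly zero eigenvalues for $M>0$.

1. Choose $b\ge6a>0$ and compute $\nu_P(a)$ and $\nu_P(b)$ from four $LDL^*$ factorizations of order $n$. If the values differ, change $a$ and $b$, or stop with the bounds of Theorem 6.
2. Compute the invariant subspace $\mathcal V_1$ of $\mathcal A$ for the $\nu_P(a)-n+r$ eigenvalues of smallest modulus. Put $\mathcal V_2=(J\mathcal V_1)^\perp$.
3. Form $X_2$ and $H_2$ as in Lemma 14.
4. Solve (14), and read $\widehat D$ and $\widehat G$ from $T^*H_2T$.

**Example 18.** Take Example 1 with $t=100$, and let $a=1/50$ and $b=1$. At both points $Q_+$ has one negative eigenvalue and $Q_-$ has two. Hence $\nu_P=1$ on $[a,b]$.

By Corollary 12, exactly one eigenvalue has modulus at most $0.021$, and the other three have modulus at least $0.959$. Theorem 15 deflates the small one with $\widehat n=2$, $\widehat r=1$ and $\operatorname{cond}X<1.35$. The count $1$ is not a multiple of $n$, so it cannot be obtained from the Pellet theorem in [3].

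## 4 Eigenvalues near the imaginary axis

An imaginary shift preserves accretivity. The counting results therefore apply at each point $i\omega$. For $0<x<\omega$ put $K_x=K/(\omega^2-x^2)$ and

$$T_\omega(x)=\begin{bmatrix}x(M+K_x)&D+i\omega(M-K_x)\\D-i\omega(M-K_x)&x(M+K_x)\end{bmatrix},\qquad\nu_\omega(x)=n-\imath_-(T_\omega(x)).$$

Let $N_\omega(\rho)$ be the number of eigenvalues of $P$ with $|\lambda-i\omega|\le\rho$.

**Theorem 19.** *Let $M>0$, normalized to $M=I$, and let $\omega>0$.*

*(a) If $g>23$ and $0<g\rho<\omega$, then (4) holds with $N_\omega$ and $\nu_\omega$ in place of $N_P$ and $\nu_P$, also in the definition of $m$.*

*(b) Let $\nu_\omega$ be constant on $[a,b)$, where $0<\kappa^2a<b\le\omega$. Then $N_\omega(\rho)=\nu_\omega(a)$ for $\alpha\le\rho<\beta$. Moreover, a congruence with condition number at most $4(1+\delta)/(1-\delta)$ splits $S$ into two pencils of the form (11). The first carries exactly the eigenvalues within distance $\alpha$ of $\pm i\omega$.*

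*Proof.* The matrix $B=\mathcal A+i\omega I$ is accretive, and $N_\omega(\rho)=N_B(\rho)$ for $\rho<\omega$. We have

$$s_B(x)=n+r-\imath_-\begin{bmatrix}xI&B\\B^*&xI\end{bmatrix}.$$

In this block matrix, the last $r$ indices of the two blocks give the principal submatrix

$$\begin{bmatrix}xI_r&i\omega I_r\\-i\omega I_r&xI_r\end{bmatrix}.$$

For $0<x<\omega$ it is nonsingular with $r$ negative eigenvalues, and its Schur complement is $T_\omega(x)$. Thus $s_B(x)=\nu_\omega(x)$. Theorems 5 and 11 give the counts.

The discs of radius $\alpha$ about $\pm i\omega$ are disjoint. If $\Pi$ is the spectral projector for one of them, then $J\Pi^*J$ is the projector for the other. Their sum has norm at most $2(1+\delta)/(1-\delta)$, and Lemma 14 completes the proof. ∎

In part (b) we do not claim that the blocks $E_j$ can be removed.

Lightly damped eigenvalues can also be counted at all frequencies at once. Suppose that the exactly critical eigenvalues have been deflated as in [1], and consider the Lyapunov equation

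$$\mathcal A^*\Xi+\Xi\mathcal A=I.$$

The number $y^*\Xi y$ is the time integral of the squared energy norm of the motion starting at $y$. The trace of $\Xi$ is a standard criterion in damping optimization [5]. Gaps in the spectrum of $\Xi$ obey the same threshold as before.

**Theorem 20.** *Let $A$ be accretive with no eigenvalue on the imaginary axis, and let $A^*\Xi+\Xi A=I$. Suppose that $\Xi$ has no eigenvalue in $(a,b)$, where $b>\kappa^2a>0$, and that $k$ of its eigenvalues are at least $b$. Let $\tau_1<\tau_2$ be the roots of*

$$2\tau^2-(a+b)\tau+ab=0.$$

*Then exactly $k$ eigenvalues $\mu$ of $A$ satisfy $\operatorname{Re}\mu\le1/(2\tau_2)$, and all others satisfy $\operatorname{Re}\mu\ge1/(2\tau_1)$.*

*Proof.* We have $\Xi>0$. The Lyapunov equation and accretivity give

$$A^*\Xi^2+\Xi^2A=2\Xi-\Xi(A+A^*)\Xi\le2\Xi.$$

Fix $\tau\in(\tau_1,\tau_2)$ and put $c=a+b-2\tau$. Then $c\tau>ab$. Hence $c(a+b-c)>ab$, which means that $a<c<b$. So $Y=c\,\Xi-\Xi^2$ is nonsingular and has exactly $k$ negative eigenvalues.

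With $A_\tau=A-I/(2\tau)$ we obtain

$$A_\tau^*Y+YA_\tau\ge cI-2\Xi-\frac Y\tau=\frac{(\Xi-aI)(\Xi-bI)+(c\tau-ab)I}{\tau}>0.$$

By the inertia theorem [16], $A_\tau$ has no imaginary eigenvalue and has exactly $\imath_-(Y)=k$ eigenvalues in the open left half plane. Since $\tau\in(\tau_1,\tau_2)$ was arbitrary, the assertion follows. ∎

**Example 21.** For the critically damped oscillator $P(\lambda)=(\lambda+1)^2$ we have

$$\mathcal A=\begin{bmatrix}2&1\\-1&0\end{bmatrix},\qquad\Xi=\frac12\begin{bmatrix}1&1\\1&3\end{bmatrix}.$$

The eigenvalues $1\pm1/\sqrt2$ of $\Xi$ have ratio $\kappa^2$, while the two eigenvalues of $\mathcal A$ coincide. The threshold in Theorem 20 is therefore sharp.

## 5 Conclusion

For every regular quadratic matrix polynomial with semidefinite coefficients, Hermitian inertias determine the number of eigenvalues in a disc about the origin, up to a local error of optimal order. At a gap of ratio above $3+2\sqrt2$ the count is exact. For $M>0$ and a gap of ratio at least $6$, the nearly zero eigenvalues can be deflated with a bounded condition number, leaving the trimmed linearization of another damped mass-spring system. The threshold $3+2\sqrt2$ is sharp. We do not claim this for the constants $23$, $28$, $6$ and $20$.
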